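# Forced Exploration with Few Optimizations in Stochastic Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Forced exploration is known to have regret $O(d\sqrt T)$ in $d$-dimensional stochastic linear bandits, under a growth condition and with a problem dependent constant. Recent work attains this rate on all action sets by solving one linear optimization problem in each of the $T$ rounds. We give a forced-exploration algorithm whose regret is at most an absolute constant times $d\sqrt T$ on every compact action set, and which solves only $O(d\log d+d\log\log T)$ such problems in the whole run. We prove that this number is optimal up to a constant factor and the additive term $d\log d$. We also show that when the horizon is unknown, the number needed is $d\log T$, up to a factor of order $\log(d\log T)$.

## 1 INTRODUCTION

A learner in a stochastic linear bandit selects, in each round, a point $a$ of a set $\mathbb A\subset\mathbb R^d$. It observes a payoff with mean $\theta_*^{\mathrm T}a$, where $\theta_*$ is unknown, and its regret is the mean payoff lost by not always selecting the best point. When $\mathbb A$ is large, the learner typically handles it through an *oracle* that maximizes a given linear function over $\mathbb A$. Each call solves a full offline problem. This paper asks how many calls are needed for optimal regret.

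The upper-confidence algorithms of Auer (2002) and Dani et al. (2008) do not work with such an oracle. Dani et al. obtain regret $d\sqrt T$ up to logarithms and show that this order cannot be improved, but their algorithm solves an NP-hard problem in every round.

Abbasi-Yadkori, Antos and Szepesvári (2009) avoid this cost with their algorithm FEL, which samples from a fixed distribution in about $d\sqrt T$ rounds and is greedy otherwise. It needs about $d\sqrt T$ oracle calls. Their Theorem 2.1 bounds its regret by $O(d\sqrt T)$ when the loss of the greedy action grows at most quadratically in the estimation error. The constant depends on the problem, and the worst-case rate of such methods is $T^{2/3}$. Rusmevichientong and Tsitsiklis (2010) have a similar result for strongly convex sets, and Zhang et al. (2025) obtain an absolute constant on ellipsoids.

For general sets, Hazan and Karnin (2016) reach regret $\tilde O(d\sqrt T)$ in polynomial time by sampling from convex bodies. Ito et al. (2019) use $\mathrm{poly}(d,\log T)$ oracle calls, and Hanna et al. (2023) use an oracle with $O(\log\log T)$ batches. Both have regret $\tilde O(d^{3/2}\sqrt T)$. Kim et al. (2025) obtain a doubly logarithmic number of calls under the richer semi-bandit feedback.

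Two recent papers prove a uniform $O(d\sqrt T)$ bound without logarithms. Wang (2026) uses elimination with optimal designs, which need not be efficiently computable. Gopalan (2027) uses Gaussian perturbations and makes $T$ oracle calls.

In Section 2 we obtain the uniform $O(d\sqrt T)$ bound with $O(d\log d+d\log\log T)$ calls and $O(\log\log T)$ updates of the estimate. No growth condition is needed, and no exploration distribution has to be supplied. Section 3 gives a lower bound on the number of calls. For regret of order $\Lambda d\sqrt T$, with $\Lambda$ at least a fixed positive power of $d$ and at most a small power of $T$, the two bounds agree: the answer is $\Theta(d\log(\log T/\log\Lambda))$.

Several ingredients come from earlier work.

- Doubly exponential schedules, and lower bounds built on them, appear in Cesa-Bianchi et al. (2013), Gao et al. (2019) and Simchi-Levi and Xu (2019). These papers count batches or switches. Their lower bounds do not apply here, since $d$ calls can find all arms of a $d$-armed bandit.
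- Wagenmaker et al. (2021) judge a design by its Gaussian width.
- Gopalan (2027) builds a design from Gaussian queries around a frozen estimate and compares the noise with Gaussian noise in convex order.
- Wang (2026) charges a failed phase at the scale of nested active sets.
- Hanna et al. (2023) rescale actions by their estimated gaps.
- Our initial design is that of Kumar and Yıldırım (2005), and the design update is of the type studied by Wynn (1970).

The new parts are a design step that gains a power of the remaining accuracy in a nearly linear number of calls, and the construction behind the lower bound.

## 2 THE PROBLEM AND THE ALGORITHM

Let $\mathbb A\subset\mathbb R^d$ be compact and convex (Section 2.3 removes convexity). The oracle is a measurable map $\theta\mapsto a(\theta)\in\operatorname{argmax}_{a\in\mathbb A}\theta^{\mathrm T}a$. In round $t$ the learner plays $A_t\in\mathbb A$ and sees $Y_t=\theta_*^{\mathrm T}A_t+Z_t$. With $a_*=a(\theta_*)$, the gap of an action and the regret are
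$$\Delta(a)=\theta_*^{\mathrm T}(a_*-a),\qquad L(T)=\sum_{t\le T}\Delta(A_t).$$
We write $\|x\|_{V}^2=x^{\mathrm T}Vx$, and $G$ denotes a standard Gaussian vector.

A *design* $\mu$ is a finite list of pairs of actions $(p,p')$, each with a weight $w>0$. Its matrix is $V(\mu)=\sum w\,(p-p')(p-p')^{\mathrm T}$. To *execute* $\mu$ is to play each $p$ and each $p'$ exactly $\lceil w\rceil$ times, in a fixed order. Put $x_t=p-p'$ when $p$ is played and $x_t=p'-p$ when $p'$ is played. The estimate from this execution alone is
$$W^{-1}\sum_t x_tY_t,\qquad W=\tfrac12\sum_t x_tx_t^{\mathrm T}\succeq V(\mu).\tag{1}$$

The initial design $\mu_0$ takes $2d$ calls. For $i=1,\dots,d$, choose $u_i\neq0$ orthogonal to $r_1,\dots,r_{i-1}$. Add the pair $(a(u_i),a(-u_i))$ with weight one, and let $r_i=a(u_i)-a(-u_i)$.

We may assume that $\mathbb A-\mathbb A$ spans $\mathbb R^d$, so that $u_i^{\mathrm T}r_i>0$. Indeed, if $u_i^{\mathrm T}r_i=0$, then $u_i\perp\mathbb A-\mathbb A$, and we drop the pair and put $r_i=u_i$. The $r_i$ remain independent, so those from retained pairs form a basis of the span of $\mathbb A-\mathbb A$. The algorithm depends only on differences of actions and can be run in that span.

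The parameters are $T$, a number $\Lambda\ge2$ that trades regret for calls, and a number $\kappa$, which equals $d$ except in Section 2.2. Define
$$g_*=\sqrt{d\kappa/T},\qquad \lambda_1=(16/g_*)^{1/16},\qquad\lambda_{k+1}=\lambda_k^{3/4},\qquad g_k=g_*\lambda_k^{16}.$$
Thus $g_1=16$ and $g_{k+1}=g_k\lambda_k^{-4}$. The number of phases, $M$, is the number of $k\ge1$ with $\lambda_k\ge\bar\lambda:=\max\{10^5,\Lambda^{1/16}\}$. For $k\le M$ let
$$m_k=4\kappa\lambda_k^{14}/g_k^2,\qquad n_k=\lceil 60d+8d\log d/\log\lambda_k\rceil .$$

Phase $k$ starts from an estimate $\theta_k$ and its greedy action $a_k=a(\theta_k)$. These define estimated gaps, a *cap*, and a map from $\mathbb A$ into the cap:
$$\Delta_k(a)=\theta_k^{\mathrm T}(a_k-a),\qquad \mathbb A_k=\{a\in\mathbb A:\Delta_k(a)\le g_k\},$$
$$\pi_k(a)=a_k+\frac{g_k}{g_k+\Delta_k(a)}(a-a_k).$$
Table 1 gives the algorithm, which we call FEC (Forced Exploration on Caps).

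```
μ := μ_0,  θ_1 := 0,  a_1 := a(0)
for k := 1,...,M do
  {Design: no action is played}
  repeat n_k times                                 {one trial}
    V := V(μ)
    Draw 36 independent vectors v = 2 λ_k^6 V^(-1/2) G
    For each, form the candidates π_k(a(θ_k+v)), π_k(a(θ_k-v))
    if a candidate p has m_k (p-a_k)' V^(-1) (p-a_k) ≥ λ_k then
      Multiply all weights of μ by 1 - 1/(2d)      {an update}
      Append (p, a_k) with weight m_k, for one such p
    else
      Save a copy of μ
  Replace μ by a uniformly chosen copy saved in this phase, if any
  μ_k := μ
  {Exploration:}
  Execute μ_k, compute θ_(k+1) by (1), set a_(k+1) := a(θ_(k+1))
  {Test:}
  if max_a [Δ_k(a) - 2 Δ_(k+1)(a)] > g_k/2 then
    Play a_k in all remaining rounds
end for
{Exploitation:}
Play a_(M+1) in all remaining rounds
```

Table 1: The FEC algorithm. It halts when $T$ rounds have been played. The maximum in the test is attained at $a(2\theta_{k+1}-\theta_k)$ and so costs one call.

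### 2.1 UPPER BOUND

We need two assumptions.

**Assumption A1** Conditionally on the past, including $A_t$ and the learner's random draws so far, $\mathbb E\,e^{sZ_t}\le e^{s^2/2}$ for all real $s$.

**Assumption A2** For all $a\in\mathbb A$, $|\theta_*^{\mathrm T}a|\le1$.

By Hoeffding's lemma, A1 covers the bounded martingale noise assumed for FEL.

The idea of the analysis is the following. At the start of phase $k$, the accuracy $g_k$ is a factor $\lambda_k^{16}$ away from the target $g_*$. The phase can therefore tolerate a design that is suboptimal by a small power of this factor. If the design is worse than that, a random query is likely to find an action that multiplies $\det V(\mu)$ by about $\lambda_k$. Because the phase starts from the previous design, the determinant can grow by at most $(d^2\lambda_k^{15})^d$ in all. Hence $O(d+d\log d/\log\lambda_k)$ trials suffice. The terms $1/\log\lambda_k$ form a geometric series, so the cost $d\log d$ is paid only once.

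**Theorem 2.1** *There is an absolute constant $C\ge1$ such that, for every compact convex $\mathbb A\subset\mathbb R^d$, every $T\ge1$ and every $\Lambda\ge2$, FEC with $\kappa=d$ satisfies*
$$\mathbb E[L(T)]\le C\Lambda d\sqrt T$$
*under A1 and A2. On every run it computes at most $C\log(2+\log T/\log\Lambda)$ estimates and makes at most*
$$Cd\left[\log\Big(2+\frac{\log T}{\log\Lambda}\Big)+\frac{\log d}{\log\Lambda}\right]$$
*oracle calls. In particular, $\Lambda=2$ gives regret $O(d\sqrt T)$ with $O(d\log d+d\log\log T)$ calls.*

The proof is in Appendix A.2. Restarting the algorithm with horizons $1,2,4,\dots$ and summing the bounds gives a version that, like FEL, needs no horizon.

**Corollary 2.2** *Under A1 and A2, restarted FEC has regret $O(d\sqrt T)$ for all $T\ge3$ simultaneously, and makes $O(d\log T\cdot\log(d\log T))$ calls up to time $T$.*

**Remark 2.3** Apart from the oracle, FEC uses $O(T)$ scalar additions and $\mathrm{poly}(d,\log\log T)$ further operations. Its numerical parameters were chosen to keep the proof short. The resulting constant $C$ is far too large for practical use.

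### 2.2 POLYTOPES

The proof uses two properties of $\kappa$. The first is $\log(2d)\le\kappa\le d$. The second is that, for every $V\succ0$ and $a'\in\mathbb A$,
$$\mathbb E\sup_{a}\frac{\big(G^{\mathrm T}V^{-1/2}(a-a')\big)^2}{\|a-a'\|^2_{V^{-1}}}\le\kappa,\tag{2}$$
where $a\ne a'$ ranges over the possible outputs of the oracle. Given these, it yields regret $O(\Lambda\sqrt{d\kappa T})$. For $\kappa=d$, (2) follows from the Cauchy–Schwarz inequality.

Suppose the oracle has at most $K$ possible outputs. Then $K\ge d+1$, because $\mathbb A-\mathbb A$ spans $\mathbb R^d$. The supremum in (2) is over at most $K$ squares of standard normal variables $\xi$. Since $\mathbb Ee^{\xi^2/4}=\sqrt2$, Jensen's inequality bounds its mean by $4\log(2K)$. This gives the following result.

**Theorem 2.4** *Let $\mathbb A$ be a polytope with at most $K$ vertices, let the oracle return vertices, and assume A1 and A2. Then FEC with $\Lambda=2$ and $\kappa=\min\{d,4\log(2K)\}$ has regret $O(\sqrt{dT\min\{d,\log(2K)\}})$ and makes $O(d\log d+d\log\log T)$ calls.*

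### 2.3 GENERAL LINEAR PAYOFF

Let the mean payoff be $\theta_*^{\mathrm T}\phi(a)$, where the feature vectors $\phi(a)$ form a compact set that need not be convex. An oracle for this set also serves its convex hull. Every point played by FEC is a mixture of at most two oracle outputs, so it can be realized by a coin toss. By A2, the toss adds centered noise confined to an interval of length two. After the payoffs are divided by $\sqrt2$, A1 holds again. All the bounds above therefore remain valid.

## 3 LOWER BOUND

We now consider arbitrary randomized learners. They may call the oracle at any time, and they may play any point in the convex hull of the outputs received so far.

This restriction is forced on a learner that knows $\mathbb A$ only through the oracle. Suppose that, on a polytope, it leaves the hull of the returned vertices with positive probability. Then it does so with positive probability for one particular set $F$ of returned vertices. The same transcripts occur on the action set $\operatorname{conv}F$, where the action is infeasible. Given the restriction, the bound below holds even if the learner is told the polytope.

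The hard polytope consists of about $d/2$ blocks with equal optimal payoffs. The learner must play each block often, because any one of them could be slightly better than the others. Within a block, the vertices are the leaves of a tree. Vertices that leave the optimal path at one level are too costly to reveal the branch taken at the next level. Thus the learner must, with constant probability, fetch a new vertex for each block and each level.

**Theorem 3.1** *Let $d\ge3$ and $H\ge2$ be integers, let $\Lambda\ge1$, and put $P=\lceil2^{25}(dH)^6(\Lambda d)^3\rceil$. In each case below there are a polytope in $\mathbb R^d$, an oracle, and a finite family of instances satisfying A2 and $|Z_t|\le1$ with the following property. Any learner that meets the stated regret bound on the whole family makes, on some instance, at least $dH/16$ calls in expectation by time $T$.*

*(a) $T\ge P^{2^{H+1}}$, and the bound is $\mathbb E[L(T)]\le\Lambda d\sqrt T$.*

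*(b) $T\ge P^{2H}$, and the bound is $\mathbb E[L(t)]\le\Lambda d\sqrt t$ for all $t\le T$.*

The proof is in Appendix A.3.

Let $N(d,T,\Lambda)$ be the least worst-case expected number of calls with which the regret bound of Theorem 2.1 can be guaranteed. Apply Theorem 3.1 with $C\Lambda$ in place of $\Lambda$. Since $\log P=O(\log(\Lambda dH))$, case (a) permits $4^H$ of order $\log T/\log(\Lambda d)$. Case (b) permits $H$ of order $\log T/\log(\Lambda d\log T)$. We obtain the following.

**Corollary 3.2** *There are absolute constants $c_1,c_2,c_3>0$ such that, for $d\ge3$, $\Lambda\ge2$ and $T\ge(\Lambda d)^{c_1}$,*
$$c_2\,d\log\frac{\log T}{\log(\Lambda d)}\le N(d,T,\Lambda)\le c_3\,d\left(\log\frac{\log T}{\log\Lambda}+\frac{\log d}{\log\Lambda}\right).$$
*If the regret bound is required at all times up to $T$, then at least $c_2\,d\log T/\log(\Lambda d\log T)$ calls are needed.*

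In this range, the two sides have the same order whenever $\Lambda\ge d^{\eta}$ for a fixed $\eta>0$. For $\Lambda=2$ they give $\Theta(d\log\log T)$ when $\log T\ge d$. For shorter horizons we do not know whether the term $d\log d$ is necessary. The last statement shows that Corollary 2.2 is optimal up to a factor of order $\log^2(d\log T)$.

## A PROOFS

### A.1 Two Gaussian Lemmas

If $f$ is $\beta$-Lipschitz, then $\operatorname{Var}f(G)\le\beta^2$ and $\mathbb Ee^{s(f(G)-\mathbb Ef(G))}\le e^{s^2\beta^2/2}$ for all real $s$ (Boucheron et al., 2013, Theorems 3.20 and 5.5). We use the following standard consequences.

**Lemma A.1** *Let $f$ be a seminorm with $\bar f=\mathbb Ef(G)>0$. Then $\mathbb Ee^{f(G)/\bar f}\le6$, and $\mathbb P(f(G)\le\epsilon\bar f)\le2\epsilon^{2/3}$ for $0<\epsilon\le1/2$.*

*Proof.* Let $\beta$ be the Lipschitz constant of $f$. By duality, $f(v)\ge\beta|u^{\mathrm T}v|$ for some unit vector $u$ and all $v$. Hence $\bar f\ge\beta\sqrt{2/\pi}$, and the exponential moment is at most $e^{1+\pi/4}<6$.

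The same inequality bounds the probability by $\epsilon\bar f/\beta$. Chebyshev's inequality bounds it by $4\beta^2/\bar f^2$. Its cube is therefore at most $4\epsilon^2$. ∎

The next lemma is a version of the comparison used by Gopalan (2027).

**Lemma A.2** *Assume A1. Let the vectors $y_t$ be fixed at the start of a finite block of rounds, and let the $\xi_t$ be independent standard normals. For every convex $\Phi\ge0$, conditionally on the history before the block,*
$$\mathbb E\,\Phi\Big(\sum_t y_tZ_t\Big)\le\mathbb E\,\Phi\Big(4\sum_t y_t\xi_t\Big).$$

*Proof.* Let $Z$ satisfy the inequality in A1, so that it has mean zero and variance at most one. For $0\le x\le1$ we have $\mathbb E(Z-x)_+\le\mathbb E|Z|/2\le1/2$. For $x\ge1$, the inequality $y_+\le e^{xy-1}$ gives $\mathbb E(Z-x)_+\le e^{-1-x^2/2}$. On the other hand,
$$\mathbb E(4\xi-x)_+=\frac4{\sqrt{2\pi}}\int_0^\infty ue^{-(u+x/4)^2/2}\,du\ge\sqrt{2/\pi}\,e^{-x^2/16}.$$
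So $\mathbb E(Z-x)_+\le\mathbb E(4\xi-x)_+$ for $x\ge0$. Applying this to $-Z$, and using that both means vanish, extends it to $x<0$. This is the usual criterion for $4\xi$ to dominate $Z$ in convex order.

Now replace the last $Z_t$ by $4\xi_t$, conditionally on its past. Averaging over $\xi_t$ leaves a convex function of the remaining sum, so the step can be repeated. ∎

### A.2 Proof of Theorems 2.1 and 2.4

Assume (2) and $\log(2d)\le\kappa\le d$. If $M=0$, the algorithm makes $2d+1$ calls and its regret is at most $2T\le g_1T\le\bar\lambda^{16}\sqrt{d\kappa T}$. So let $M\ge1$.

For the analysis, let the algorithm finish its phases even after time $T$, with zero noise, and then exploit for $T$ further rounds. This can only increase the regret. For $k\le M$ we have $\lambda_k\ge2\lambda_{k+1}$, and hence
$$\lambda_k\ge10^5\cdot2^{M-k}.\tag{3}$$

Define a seminorm, the *width* of a design, and the target width by
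$$\nu_k(v)=\max_{a\in\mathbb A_k}|v^{\mathrm T}(a-a_k)|,\qquad \mathrm{wd}_k(\mu)=\mathbb E_G\,\nu_k\big(V(\mu)^{-1/2}G\big),$$
$$\omega_k=g_{k+1}/\lambda_k=g_k\lambda_k^{-5}.$$
Say that phase $k$ *succeeds* if it is run and
$$\mathrm{wd}_k(\mu_k)\le\omega_k,\qquad\nu_k(\theta_{k+1}-\theta_*)\le g_{k+1}/36.$$

Whenever the test of phase $k$ lets the algorithm continue, every $a\in\mathbb A_{k+1}$ has $\Delta_k(a)\le2g_{k+1}+g_k/2\le g_k$. Thus $\mathbb A_{k+1}\subset\mathbb A_k$, whether or not the phase succeeded.

**Lemma A.3** *Let $k\le M+1$. If all phases before $k$ succeed, then none of their tests stops the algorithm, and*
$$|\Delta_k(a)-\Delta(a)|\le(\Delta(a)+g_k)/8\quad\text{for all }a\in\mathbb A.\tag{4}$$
*In particular, $\Delta\le2g_k$ on $\mathbb A_k$.*

*Proof.* For $k=1$, (4) holds because $\Delta_1=0$, $\Delta\le2$ and $g_1=16$.

Suppose that (4) holds and phase $k$ succeeds. Put $e=\theta_{k+1}-\theta_*$. Since $\pi_k(a)\in\mathbb A_k$,
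$$|e^{\mathrm T}(a-a_k)|\le\frac{g_{k+1}}{36}\Big(1+\frac{\Delta_k(a)}{g_k}\Big)\le\frac{g_{k+1}+\Delta(a)}{32}.$$
Using this at $a$ and at $a_*$ gives $|e^{\mathrm T}(a-a_*)|\le(g_{k+1}+\Delta(a))/16$. Hence
$$0\le\Delta_{k+1}(a_*)=\max_a\{e^{\mathrm T}(a-a_*)-\Delta(a)\}\le g_{k+1}/16.$$
The identity $\Delta_{k+1}(a)-\Delta(a)=\Delta_{k+1}(a_*)-e^{\mathrm T}(a-a_*)$ now gives (4) for $k+1$. Finally, (4) for $k$ and for $k+1$ give
$$\Delta_k-2\Delta_{k+1}\le\tfrac98\Delta+\tfrac18g_k-\tfrac74\Delta+\tfrac14g_{k+1}\le g_k/2,$$
so the algorithm continues. ∎

**Lemma A.4** *If a trial of phase $k$ starts from a design with $\mathrm{wd}_k(\mu)>\omega_k$, it saves a copy with conditional probability at most $\lambda_k^{-18}$.*

*Proof.* Write $\lambda=\lambda_k$ and $V=V(\mu)$. Consider one of the 36 draws $v=2\lambda^6V^{-1/2}G$. Call it good if $\nu_k(V^{-1/2}G)\ge\omega_k/\lambda$ and the supremum in (2), with $a'=a_k$, is at most $\lambda\kappa$. By Lemma A.1 and Markov's inequality, it fails to be good with probability at most $2\lambda^{-2/3}+\lambda^{-1}\le\lambda^{-1/2}$. It suffices to show that one good draw causes an update.

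For a good draw, $\nu_k(v)\ge2g_k$. Both signs are queried, so we may assume that $v^{\mathrm T}(a-a_k)\ge2g_k$ for some $a\in\mathbb A_k$. The output $a^+=a(\theta_k+v)$ maximizes $v^{\mathrm T}(\cdot-a_k)-\Delta_k(\cdot)$ over $\mathbb A$. Therefore
$$v^{\mathrm T}(a^+-a_k)\ge g_k+\Delta_k(a^+).$$
The vector $x=\pi_k(a^+)-a_k$ thus satisfies $v^{\mathrm T}x\ge g_k$. It is a multiple of $a^+-a_k$, so
$$g_k^2\le(v^{\mathrm T}x)^2\le4\lambda^{13}\kappa\,\|x\|_{V^{-1}}^2 .$$
This says that $m_k\|x\|^2_{V^{-1}}\ge\lambda$. ∎

**Lemma A.5** *Let $k\le M$. Given any history in which the earlier phases succeed, phase $k$ fails with probability at most $\lambda_k^{-17}$.*

*Proof.* Write $\lambda=\lambda_k$ and $V_0=V(\mu_{k-1})$. Because of the discounting, the pairs appended in phase $k$ never have total weight above $2dm_k$. We claim that throughout the phase
$$\det V(\mu)/\det V_0\le(d^2\lambda^{15})^d.\tag{5}$$

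For $k=1$, scale the initial queries so that $u_i^{\mathrm T}r_i=1$, and let $U$ have rows $u_i^{\mathrm T}$. The matrix $(u_i^{\mathrm T}r_j)$ is triangular with unit diagonal, so $\det(UV_0U^{\mathrm T})=1$. Also $|u_i^{\mathrm T}x|\le1$ for $x\in\mathbb A-\mathbb A$. Each diagonal entry of $UV(\mu)U^{\mathrm T}$ is therefore at most $d+2dm_1\le d^2\lambda^{15}$, and Hadamard's inequality gives (5).

For $k\ge2$, each appended difference $x$ lies in $\mathbb A_{k-1}-\mathbb A_{k-1}$. Since phase $k-1$ succeeded,
$$\sqrt{2/\pi}\,\|x\|_{V_0^{-1}}=\mathbb E_G|x^{\mathrm T}V_0^{-1/2}G|\le2\omega_{k-1}=2g_k/\lambda_{k-1}.$$
So $\|x\|_{V_0^{-1}}\le g_k$, and
$$\tfrac1d\operatorname{tr}(V_0^{-1}V(\mu))\le1+2m_kg_k^2=1+8\kappa\lambda^{14}\le d^2\lambda^{15}.$$
The inequality of arithmetic and geometric means gives (5).

Each update multiplies the determinant by at least $(1-\frac1{2d})^d(1+\lambda)\ge\lambda/2\ge\sqrt\lambda$. By (5), there are at most $30d+4d\log d/\log\lambda\le n_k/2$ updates. Hence at least $n_k/2$ copies are saved. By Lemma A.4, the expected number of saved copies of width above $\omega_k$ is at most $n_k\lambda^{-18}$. The chosen copy therefore has width above $\omega_k$ with probability at most $2\lambda^{-18}$.

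Now condition on a chosen design of width at most $\omega_k$. By (1), the estimation error is $e=W^{-1}\sum_tx_tZ_t$. Lemma A.2 compares it with a centered Gaussian vector of covariance $32W^{-1}\preceq36V(\mu_k)^{-1}$. Enlarging the covariance increases the mean of a convex function, so $\nu_k$ has mean at most $6\omega_k$ at this vector. Lemmas A.1 and A.2 give $\mathbb E\exp(\nu_k(e)/(6\omega_k))\le6$. Thus
$$\mathbb P\big(\nu_k(e)>g_{k+1}/36\big)\le6e^{-\lambda/216}\le\lambda^{-18}.$$
The total failure probability is at most $3\lambda^{-18}\le\lambda^{-17}$. ∎

*The regret.* If the test stops the algorithm in phase $j$, redefine $\mathbb A_k=\mathbb A_j$ for $k>j$. Then $\mathbb A_1\supset\dots\supset\mathbb A_{M+1}$ on every run, and the exploited action lies in $\mathbb A_{M+1}$.

Let $D_k=\max_{\mathbb A_k}\Delta$. If no phase before $k$ fails, then $D_k\le2g_k$. If the first failure is in phase $j<k$, then $D_k\le D_j\le2g_j$. By Lemma A.5 and (3),
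$$\mathbb ED_k\le2g_k+2\sum_{j\le M}g_j\lambda_j^{-17}=2g_k+2g_*\sum_{j\le M}\lambda_j^{-1}\le4g_k.$$
The regret has three parts.

1. Exploitation costs at most $4Tg_{M+1}\le4\bar\lambda^{16}\sqrt{d\kappa T}=O(\Lambda\sqrt{d\kappa T})$.

2. Pairs appended in phase $j$ lie in $\mathbb A_j$, have total weight at most $2dm_j$, and are executed in at most $M-j+1$ phases. Apart from rounding, they cost at most
$$\sum_{j\le M}(M-j+1)\,4dm_j\,\mathbb ED_j\le64\sqrt{d\kappa T}\sum_{j\le M}(M-j+1)\lambda_j^{-2}.$$
By (3), this is $O(\sqrt{d\kappa T})$.

3. Rounding and the initial pairs cost at most $4$ per listed pair per phase. A list has at most $d+\sum_kn_k=O(Md\kappa)$ pairs, so this part is $O(M^2d\kappa)$. By (3), $M^2\le\lambda_1^{16}=16\sqrt{T/(d\kappa)}$. This part is therefore also $O(\sqrt{d\kappa T})$.

*The calls.* We have $(3/4)^{M-1}\log\lambda_1\ge\frac1{16}\log\Lambda$ and $\lambda_1^{16}\le16\sqrt T$. Hence $M=O(\log(2+\log T/\log\Lambda))$. Moreover,
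$$\sum_{k\le M}\frac1{\log\lambda_k}\le\frac4{\log\lambda_M}\le\frac{64}{\log\Lambda}.$$
The number of calls is at most $2d+1+\sum_{k\le M}(72n_k+2)=O(dM+d\log d/\log\Lambda)$. ∎

### A.3 Proof of Theorem 3.1

Put $b=dH$ and $B=\Lambda d$, so that $P\ge2^{25}b^6B^3$.

*Scales.* We choose $\gamma_1,\dots,\gamma_H>0$ with $\gamma_1\le1/P$, and times $T_k\le T$ at which the regret bound applies, such that
$$P/\gamma_k\le\sqrt{T_k}\le\gamma_k/(P\gamma_{k+1}^2),\qquad1\le k<H.\tag{6}$$
In case (a), take $T_k=T$ and $\gamma_k=(P\sqrt T)^{-1+2^{-k}}$. The right inequality is then an equality. The left one and $\gamma_1\le1/P$ follow from $T^{2^{-H}}\ge P^2$. In case (b), take $\gamma_k=P^{-k}$ and $T_k=P^{2k+2}$.

By (6), $\gamma_{k+1}\le\gamma_k/P$. Let $\ell_k=(4b)^{-k}$ and $\delta_k=\gamma_k/\ell_k$. Then $\delta_1\le1/(4b)$ and $\delta_{k+1}\le\delta_k/(4b)$, and $\gamma_k/\ell_k^2$ is decreasing in $k$.

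*One block.* For a word $u\in\{0,\dots,b-1\}^H$, let $s(u)=\sum_ku_k\delta_k$. This is increasing in lexicographic order. If $u$ and $v$ first differ at position $j$, then
$$\delta_j/2\le|s(u)-s(v)|\le b\delta_j.\tag{7}$$
Set $x=y=0$ at the first word. If $v$ and its successor $v^+$ first differ at position $j$, call this a step of level $j$ and set
$$x(v^+)=x(v)+\ell_j,\qquad y(v^+)=y(v)+\ell_j\,\frac{s(v)+s(v^+)}2 .$$
If $u$ and $v$ share their first $j-1$ digits, counting the steps of each level between them gives
$$|x(u)-x(v)|\le\sum_{i\ge j}b^{i-j+1}\ell_i\le2b\ell_j.\tag{8}$$

Define
$$\Gamma(u,v)=s(u)\big(x(u)-x(v)\big)-\big(y(u)-y(v)\big).$$
This is the sum, over the steps between $u$ and $v$, of the increment of $x$ times the distance of the step's slope from $s(u)$. By (7) and (8), $0\le\Gamma\le1/8$.

If $u$ and $v$ first differ at position $j$, one of these steps has level $j$. The values of $s$ at its ends lie weakly on the same side of $s(u)$ and differ by at least $\delta_j/2$. Therefore
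$$\Gamma(u,v)\ge\ell_j\delta_j/4=\gamma_j/4.\tag{9}$$

For any third word $u'$, the inequality $\Gamma(u',u)\ge0$ gives
$$\Gamma(u,v)-\Gamma(u',v)\le(s(u)-s(u'))(x(u)-x(v)).$$
The same holds with $u$ and $u'$ exchanged. Suppose that $u$ and $u'$ share their first $k<H$ digits, and that $v$ shares the first $j-1$ of them, where $j\le k$. Then (7) and (8) give
$$|\Gamma(u,v)-\Gamma(u',v)|\le b\delta_{k+1}\cdot2b\ell_j=8b^3\gamma_{k+1}\,\ell_j/\ell_k.\tag{10}$$

*The instances.* Let $q=\lfloor(d-1)/2\rfloor$, and let $e_1,\dots,e_d$ be the standard basis. The polytope is the convex hull of the points
$$a_{i,v}=x(v)e_{2i-1}+e_{2i}-y(v)e_{2q+1},$$
where $i\le q$ and $v$ is a word. The oracle returns one of these points by a fixed rule.

For a tuple of words $U=(U^1,\dots,U^q)$, put
$$\theta^U=e_{2q+1}+\sum_{i\le q}\Big[s(U^i)e_{2i-1}+\big(y(U^i)-s(U^i)x(U^i)\big)e_{2i}\Big].$$
Under $\theta^U$, the point $a_{i,v}$ has mean payoff $-\Gamma(U^i,v)$, and the optimal payoff is zero.

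The family consists of all $\theta^U$ and all $\theta^U+\epsilon_ke_{2i}$ with $i\le q$ and $k<H$, where $\epsilon_k=32B/\sqrt{T_k}$. By (6), $\epsilon_k\le1/4$, so all means lie in $[-1/4,1/4]$. Payoffs take the values $\pm1/2$. The Kullback–Leibler divergence between two such payoffs is at most six times the squared difference of their means.

We use the following change of measure. Suppose that the means of $A_t$ under two instances differ by at most $\epsilon\sqrt{z_t}$, where $z_t\ge0$ is determined before $Y_t$ is seen. Stop the transcript just before the first payoff $Y_t$ with $\sum_{t'\le t}z_{t'}>n$, or at a fixed horizon if that comes first. By the chain rule, the divergence between the two laws of the stopped transcript is at most $6\epsilon^2n$. By Pinsker's inequality, their total variation distance is at most
$$\epsilon\sqrt{3n}.\tag{11}$$

*Counting outputs.* Suppose that a learner meets the regret bound and makes fewer than $dH/16$ calls in expectation on each instance. Draw $U$ uniformly. The *depth* of $a_{i,v}$ is the length of the common prefix of $v$ and $U^i$.

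We show that, for each $i\le q$ and $1\le k<H$, the oracle returns a point of block $i$ and depth exactly $k$ with probability at least $1/2$ under $\theta^U$. These points are distinct for different $(i,k)$. The expected number of calls is then at least $q(H-1)/2\ge dH/16$, a contradiction.

Fix $i$ and $k$, and consider only the first $T_k$ rounds. Put $R=B\sqrt{T_k}$ and $n=32R/\gamma_k$. From (6),
$$n\le T_k/2,\qquad 3n\epsilon_k^2\le\frac{3\cdot2^{15}B^3}{P}\le2^{-8},\qquad 3n(8b^3\gamma_{k+1})^2\le\frac{3\cdot2^{11}b^6B}{P}\le2^{-8}.\tag{12}$$
Write $A_t$ as a convex combination of returned points. Let $\alpha_t(v)$ be the coefficient of $a_{i,v}$, and let $w_t=\sum_v\alpha_t(v)$.

*Step 1: the block is played often.* Fix $U$. Under $\theta^U+\epsilon_ke_{2i}$, the gap of $A_t$ is at least $\epsilon_k(1-w_t)$. By Markov's inequality, the event $\sum_tw_t\le n$ has probability at most $2R/(\epsilon_kT_k)=1/16$ under this instance.

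The mean of $A_t$ under $\theta^U$ differs by $\epsilon_kw_t\le\epsilon_k\sqrt{w_t}$. By (11) and (12), the same event has probability at most $1/8$ under $\theta^U$.

*Step 2: depth $k$ is reached early.* Let $j(v)$ be the first position at which $v$ differs from $U^i$, truncated at $k$, with $j(U^i)=k$. Put
$$z_t=\sum_v\alpha_t(v)\,(\ell_{j(v)}/\ell_k)^2\ge w_t.$$
Stop the transcript as in (11) with these $z_t$. Let $F$ be the set of points of block $i$ returned in the stopped transcript. By Step 1, the sum of the $z_t$ exceeds $n$ with probability at least $7/8$.

By (9), a point $a_{i,v}$ of depth less than $k$ has gap at least
$$\gamma_{j(v)}/4\ge(\ell_{j(v)}/\ell_k)^2\gamma_k/4.$$
Suppose that the sum exceeds $n$ and all points of $F$ have depth less than $k$. Then the regret up to and including the stopping round is at least $n\gamma_k/4=8R$. By Markov's inequality, this has probability at most $1/8$. Hence, for every $U$, the set $F$ contains a point of depth at least $k$ with probability at least $3/4$.

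*Step 3: depth $k+1$ is not reached by then.* Obtain $U'$ from $U$ by setting the digits of $U^i$ after position $k$ to zero. By (10) and the Cauchy–Schwarz inequality, the means of $A_t$ under $\theta^U$ and $\theta^{U'}$ differ by at most $8b^3\gamma_{k+1}\sqrt{z_t}$. By (11) and (12), the two laws of $F$ are within total variation distance $1/16$.

Neither $U'$ nor the stopping rule depends on the digit $U^i_{k+1}$. When payoffs are generated by $\theta^{U'}$, this digit is therefore uniform and independent of $F$. The probability that some point of $F$ has this digit in position $k+1$ is then at most $\mathbb E|F|/b\le1/16$. So under $\theta^U$, averaged over $U$, the set $F$ contains a point of depth above $k$ with probability at most $1/8$.

By Steps 2 and 3, $F$ contains a point of depth exactly $k$ with probability at least $3/4-1/8>1/2$. ∎
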